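# HELLY'S THEOREM AND CHAINS OF RECESSION DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We shall determine how far the hypothesis can be relaxed in Rockafellar's extension of Helly's theorem to convex programs [13; Theorem 1]. That theorem concerns any number of lower semi-continuous (l.s.c.) convex functions on a polyhedral set in $R^n$. From the approximate solvability of any $n+1$ of the inequalities it infers an exact minimum. Its hypothesis is that all the functions, apart from finitely many affine ones, are constant along their common directions of recession.

We replace this hypothesis by a weaker one, called regularity. The functions need only be l.s.c. and quasi-convex, and $n+1$ drops to $n-d+1$, where $d$ is the dimension of a subspace built from iterated recession directions (Theorem 1). A stronger form, total regularity, still follows from Rockafellar's hypothesis, and it is exact. After a normalization which is automatic for finite convex functions, it is *necessary and sufficient* for a weakly consistent system to keep the Helly property whenever finitely many affine constraints are adjoined (Theorem 2). Both conditions test the inequalities one at a time, subject to a common bound.

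Much is known for finitely many constraints. Belousov and Klatte [5] proved attainment for convex polynomials, and Bank and Mandel [3] treated rational quasi-convex polynomials with integer variables. Klee [11] showed that finite intersections of convex sets without asymptotes have no asymptotes. Martínez-Legaz, Noll and Sosa [12] characterized these sets by the attainment of quadratic minima; Theorem 2 carries their characterization from one set to infinite systems.

For infinite collections, Bertsekas and Tseng [6] gave sufficient conditions which also apply to non-convex sets, not considered here. Dinh, Goberna, López and Volle [8] characterized attainment through a function assembled from finite combinations of the constraints, but the recession criterion they deduce requires the common recession cone to be a subspace. Linear systems are analyzed by elimination in [4], and reduction to finite subprograms is studied in [7].

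The device of projecting repeatedly along recession directions is not ours. Abrams [1] used it for finite programs, and it underlies the reductions of Dudík, Schapire and Telgarsky [9]. What we add is the criterion for returning from the projected problem when there are infinitely many inequalities, and the proof of its necessity.

In §4 we let the right-hand sides vary, for finite convex functions. For convex polynomials depending continuously on an index in a metric space, the Helly property turns out to hold for all continuous right-hand sides exactly when a certain set of exceptional indices is compact. In §5, Theorem 1 is extended to integer variables under a rationality assumption.

**2. Existence theorem.** The functions $f_k$, $k\in K\neq\emptyset$, are defined on $R^n$, take values in $(-\infty,\infty]$, and have closed convex level sets. A constraint $x\in P$ is expressed by setting them equal to $+\infty$ off $P$. We write $0^+C$ for the recession cone of $C$, and use the standard facts about such cones, relative interiors and polyhedra in [14; §§6–8, 19].

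Given real numbers $b_k$, consider the system

$$(S)\qquad f_k(x)\le b_k\quad\text{for all } k\in K.$$

Its *relaxed sets* are the sets $\{x\mid f_k(x)\le b_k+\epsilon\}$ with $k\in K$ and $\epsilon>0$. They are assumed non-empty whenever regularity is discussed. Their common points are the solutions of $(S)$.

Call $(S)$ *$h$-consistent* if any $h$ or fewer relaxed sets meet, and *weakly consistent* if it is $(n+1)$-consistent. By Helly's theorem for finite collections, the latter means that every finite intersection of relaxed sets is non-empty.

A *program* asks for the minimum of $\sup_{i\in I}f_i$ subject to $f_j\le0$ for $j\in J$, where $I\ne\emptyset$ and $J$ partition $K$. Let $(S_\mu)$ be the system with $b_i=\mu$ and $b_j=0$. The *Helly value* $\bar\mu$ is the infimum of the $\mu$ for which $(S_\mu)$ is weakly consistent. Thus weak consistency of the program in the sense of [13] means $\bar\mu<\infty$. No feasible point has objective value below $\bar\mu$. If $\bar\mu$ is finite, then $(S_{\bar\mu})$ is weakly consistent, and any solution of it solves the program.

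DEFINITION 1. For a subspace $V$ put

$$C_V=\operatorname{cl}(C+V),\qquad A(V)=\bigcap_C 0^+C_V, \tag{2.1}$$

where $C$ ranges over the relaxed sets. A *chain* is a strictly increasing sequence of subspaces $\{0\}=V_0\subset V_1\subset\dots\subset V_s$ such that $V_r$ is spanned by $V_r\cap A(V_{r-1})$ for $1\le r\le s$. It is *complete* if $A(V_s)=V_s$.

The closed convex cone $A(V)$ contains $V$ and increases with $V$. An incomplete chain can be prolonged by the span of $A(V_s)$, so complete chains exist. If $A(U)=U$, then $V\subseteq U$ implies $A(V)\subseteq U$, and by induction every chain lies in $U$. Hence all complete chains end in the same subspace $W$, which contains every chain. We put $d=\dim W$.

DEFINITION 2. A flat $M$ is *adherent* if it is at distance zero from each relaxed set. It is *tame* if some bounded subset of $M$ meets each relaxed set. The system is *regular along* a chain if every adherent translate of a member of the chain is tame. It is *regular* if it is regular along some complete chain, and *totally regular* if it is regular along all chains.

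Note that $x+V$ is adherent if and only if $x\in C_V$ for all $C$. By compactness, $M$ is tame if and only if one bounded subset of $M$ contains, for each $k$, a solution of the single inequality $f_k\le b_k$. These solutions may differ from one $k$ to another.

EXAMPLE 1. Suppose some $f_k=p$ is a convex polynomial, and let $V$ belong to a chain. *Then $p$ is either constant on every translate of $V$, or unbounded below on every translate of $V$.*

Indeed, suppose $p$ is constant along $V_{r-1}$. Its relaxed sets satisfy $C=C_{V_{r-1}}$, so $p$ is non-increasing along each $u\in A(V_{r-1})$. A non-increasing convex polynomial in one variable is affine. Hence $p(x+\lambda u)=p(x)+\lambda c$ with $c\le 0$, and $c$ is independent of $x$, being a value of the recession function. If $c=0$ for all $u\in V_r\cap A(V_{r-1})$, then $p$ is constant along $V_r$. Otherwise $p$ is unbounded below on the translates of $V_r$ and of all later members.

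In either case an adherent translate of $V$ contains a solution of $p\le b_k$. So a single convex polynomial inequality is totally regular.

EXAMPLE 2. An *asymptote* of a closed convex set is a flat which misses the set but is at distance zero from it. The indicator function of a non-empty closed convex set without asymptotes, with $b=0$, gives a totally regular system.

Further examples arise from the fact that *a union of finitely many totally regular systems is totally regular*. A chain for the union is a chain for each part, an adherent flat is adherent for each part, and a finite union of bounded sets is bounded.

EXAMPLE 3. Consider, for $x=(\xi_1,\dots,\xi_n)$, the system

$$\xi_{r+1}^2-\xi_r\le0\quad(1\le r<n),\qquad m-\xi_n\le0\quad(m=1,2,\dots).$$

It is weakly consistent and has no solution. In its only complete chain, $V_r$ is spanned by the first $r$ coordinate vectors. No translate of $V_r$ is adherent for $r<n$, whereas $V_n=R^n$ is adherent and not tame. Thus all $n$ steps of a chain may have to be examined. For $n\ge2$ the example also shows that "affine" cannot simply be changed to "convex quadratic" in the hypothesis of [13].

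THEOREM 1. *If $(S)$ is regular and $(n-d+1)$-consistent, it has a solution. In particular, if a program has a finite Helly value $\bar\mu$ and $(S_{\bar\mu})$ is regular, then the program has a solution and its minimum is $\bar\mu$.*

The converse requires a normalization.

DEFINITION 3. A weakly consistent system is *trim* if all finite intersections of its relaxed sets have the same affine hull.

This is automatic when the $f_k$ are convex and are finite on one and the same convex set $P$, being $+\infty$ elsewhere. Each finite intersection then contains a point where its defining inequalities are strict, and so contains an initial piece of the segment from that point to any point of $P$.

Any weakly consistent system can be made trim. Take a finite intersection $D$ of least dimension, and redefine all the $f_k$ to be $+\infty$ off its affine hull $N$. Every new finite intersection contains an old one lying in $D$, and so has affine hull $N$. This operation changes neither the solutions nor the weak consistency of any system containing $(S)$.

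THEOREM 2. *For a trim weakly consistent system $(S)$ the following are equivalent.*

(a) *$(S)$ is totally regular.*

(b) *Every weakly consistent system obtained from $(S)$ by adjoining finitely many convex polynomial inequalities has a solution.*

(c) *Every weakly consistent system obtained from $(S)$ by adjoining finitely many affine inequalities has a solution.*

(d) *Whenever $q$ is convex quadratic and the program of minimizing $q$ subject to $(S)$ has a finite Helly value, that value is attained at a solution of $(S)$.*

*Statement* (a) *implies the others even if $(S)$ is not trim.*

Consequently, among trim systems, total regularity follows from every sufficient condition for the Helly property that survives the addition of affine constraints. Both theorems are proved in §3. We first draw some corollaries.

COROLLARY 1. *Let $C_i$ be non-empty closed convex sets whose indicator functions, with right-hand sides $0$, form a regular system. Suppose that for each $\epsilon>0$ and any $n-d+1$ or fewer of the sets there is a point within $\epsilon$ of each of them. Then all the $C_i$ have a common point.*

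*Proof.* Apply Theorem 1 to the inequalities $\operatorname{dist}(x,C_i)\le0$. Adding a ball to $C_i$ leaves the cones $0^+(C_i)_V$ unchanged. The new system therefore has the same chains and adherent flats, and tame flats remain tame.

COROLLARY 2. *Suppose all but finitely many $f_k$ are constant along $W$, and each of the rest is a convex polynomial or the indicator function of a set without asymptotes. Then $(S)$ is totally regular.*

*Proof.* An adherent flat parallel to a member of a chain lies in all relaxed sets of the functions constant along $W$. By Examples 1 and 2, it contains a solution of each of the finitely many other inequalities.

The next corollary shows that Theorem 1 contains the theorem of [13]. It also lowers the number $n+1$ there when there are non-zero common directions of recession.

COROLLARY 3. *Consider a program with $\bar\mu<\infty$ whose functions are l.s.c. convex and equal to $+\infty$ off a polyhedron $P$. Let $A$ be the cone of directions in which $P$ is unbounded and all $f_k$ are non-increasing. Suppose there is a finite set $K_0\not\supseteq I$ such that $f_k$ is affine on $P$ for $k\in K_0$, while*

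$$f_k(x+u)=f_k(x)\quad\text{for } k\notin K_0,\ x\in P,\ u\in A.$$

*Then $\bar\mu$ is finite, $(S_{\bar\mu})$ is totally regular, and $W=A-A$.*

*Proof.* Put $L=A-A$. We treat any system $f_k\le b_k$ with non-empty relaxed sets, even allowing the functions with $k\notin K_0$ to occur in several inequalities. Call the relaxed sets of these functions *ordinary*. By [13; Lemma 2], $A(\{0\})=A$.

If $x,y\in P$ and $x-y\in L$, then $x+u=y+v$ for some $u,v\in A$, so $f_k(x)=f_k(y)$ for $k\notin K_0$. Thus $P\cap(C+L)=C$ for ordinary $C$, and in fact

$$P\cap C_L=C. \tag{2.2}$$

To see this, let $x\in P\cap C_L$ and take $c$ in the relative interior of $C$. Then $c$ is in the relative interior of $C+L$. The segment $[c,x)$ therefore lies in $P\cap(C+L)=C$, and $C$ is closed.

Let $w\in A(L)$, and let $Q$ be $P$ or one of the polyhedra $\{f_k\le b_k+1\}$, $k\in K_0$. Since $Q$ contains a relaxed set, $w\in0^+(Q+L)=0^+Q+L$. Since $A\subseteq0^+Q$, there is $u_Q\in A$ with $w+u_Q\in0^+Q$. The vector $w'=w+\sum_Qu_Q$ lies in every $0^+Q$ and in $A(L)$. By (2.2) it also lies in $0^+C$ for every ordinary $C$. Hence $w'\in A$ and $w\in L$. This proves $A(L)=L$, so $W=L$.

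Now let $M$ be an adherent translate of a subspace of $L$. Polyhedra at distance zero meet, so $M$ contains a point of $P$. By (2.2) this point belongs to all ordinary sets. For $k\in K_0$, $M$ likewise meets all relaxed sets of $f_k$. A polyhedral function attains its infimum on $M$ when this is finite, so $M$ contains a solution of $f_k\le b_k$. Thus $M$ is tame, and the system is totally regular.

Finally, suppose $\bar\mu=-\infty$. Choose $i\in I\setminus K_0$ and adjoin to $(S_0)$ the inequalities $f_i\le-m$, $m=1,2,\dots$. The result is weakly consistent and totally regular. By Theorem 1 it has a solution, which is absurd.

**3. Proof of existence theorem.** We shall find an adherent translate of $W$ and then descend along a chain. The first lemma is Fenchel's compactness argument (see [13; Lemma 7]), applied modulo $W$.

LEMMA 1. *If $(S)$ is $(n-d+1)$-consistent, some translate of $W$ is adherent.*

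*Proof.* Let $\pi:R^n\to R^{n-d}$ be linear and onto, with kernel $W$. The sets $D=\pi(C_W)$ are closed and convex, and $C_W=\pi^{-1}(D)$. Any $n-d+1$ of them meet, so any finitely many meet, by Helly's theorem in $R^{n-d}$.

Since $A(W)=W$, the cones $0^+D$ have only the origin in common. By compactness of the unit sphere, the same is true of finitely many of them. The corresponding sets $D$ have a compact intersection. Hence all the $D$ have a common point $y$, and $\pi^{-1}(y)$ is adherent.

LEMMA 2. *Let $V_{r-1}\subset V_r$ be consecutive members of a chain, $M$ a translate of $V_r$, and $Z$ a bounded subset of $M$. Then the set of $x\in M$ such that*

$$x-z\in A(V_{r-1})\quad\text{for all } z\in Z \tag{3.1}$$

*contains balls of $M$ of arbitrarily large radius.*

*Proof.* The convex cone $V_r\cap A(V_{r-1})$ spans $V_r$. It therefore contains a ball of $V_r$, say with center $u$ and radius $\eta>0$. Fix $x_0\in M$ and $\rho$ with $\|z-x_0\|\le\rho$ on $Z$. If $\lambda>0$, $x\in M$ and $\|x-x_0-\lambda u\|\le\lambda\eta-\rho$, then $\|x-z-\lambda u\|\le\lambda\eta$ for all $z\in Z$. This gives (3.1). Let $\lambda\to\infty$.

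*Proof of Theorem 1.* Let $(S)$ be regular along the complete chain $V_0,\dots,V_s$. Lemma 1 supplies an adherent translate $M_s$ of $V_s=W$.

Suppose $r\ge1$ and $M_r$ is an adherent translate of $V_r$. Take a bounded set $Z\subseteq M_r$ meeting every relaxed set, and choose $x\in M_r$ satisfying (3.1). For each relaxed set $C$ there is $z\in Z\cap C$, and then

$$x=z+(x-z)\in C_{V_{r-1}}.$$

Thus $M_{r-1}=x+V_{r-1}$ is adherent. We arrive at a single adherent point $M_0$. It lies in all the relaxed sets, since they are closed, and so solves $(S)$. The assertion about programs follows on taking $(S)=(S_{\bar\mu})$.

For the converse we need a second descent, which uses no regularity. If $g$ is a real function, put $g^V(x)=\inf\{g(y)\mid y\in x+V\}$.

LEMMA 3. *Let $V_0,\dots,V_s$ be a chain and $M$ a translate of $V_s$. Let $g_t$ be real functions on $R^n$, indexed by a compact space $T$, with $g_t(x)$ continuous in $t$ for each $x$. Assume that $g_t^{V_r}$ is non-increasing along every $u\in A(V_r)$, for all $t$ and all $r<s$. If each $g_t$ is negative somewhere on $M$, then all are negative at one point of $M$.*

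*Proof.* Suppose $r\geq 1$ and each $g_t$ is negative somewhere on a translate $M_r\subseteq M$ of $V_r$. A point which serves for one $t$ serves for a neighborhood of it. Hence a finite set $Z\subseteq M_r$ contains such a point for every $t$. Choose $x\in M_r$ satisfying (3.1). For each $t$ and a suitable $z\in Z$,

$$g_t^{V_{r-1}}(x)\le g_t^{V_{r-1}}(z)\le g_t(z)<0.$$

So each $g_t$ is negative somewhere on $M_{r-1}=x+V_{r-1}$. Continue from $M_s=M$ down to the point $M_0$.

LEMMA 4. *Let $(S)$ be weakly consistent and trim, and let $M$ be an adherent translate of a member of a chain. Then $M$ is at distance zero from every finite intersection $D=C^1\cap\dots\cap C^m$ of relaxed sets.*

*Proof.* Let $N$ be the common affine hull of $D$ and the $C^i$. Choose $z$ and $\rho>0$ so that $D$ contains the ball of $N$ with center $z$ and radius $\rho$.

Given $\delta>0$, put $g_i=\operatorname{dist}(\cdot,C^i)-\delta$. Then $g_i^V=\operatorname{dist}(\cdot,C^i_V)-\delta$, which is non-increasing along $A(V)$. Lemma 3 yields $x'\in M$ at distance less than $\delta$ from every $C^i$. Let $x$ be the orthogonal projection of $x'$ on $N$. Then $\|x-x'\|<\delta$, and there are $c_i\in C^i$ with $\|x-c_i\|<\delta$.

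Put $\theta=\delta/(\delta+\rho)$ and $y=(1-\theta)x+\theta z$. For each $i$,

$$y=(1-\theta)c_i+\theta\big(z+(\rho/\delta)(x-c_i)\big)\in C^i.$$

Thus $y\in D$. Moreover $\operatorname{dist}(y,M)\le\delta+\theta\operatorname{dist}(z,M)$, which tends to $0$ with $\delta$.

*Proof of Theorem 2.* Under (a), each system in (b) is totally regular by Examples 1 and 2, and so has a solution by Theorem 1. Plainly (b) implies (c). It implies (d) on adjoining $q\le\bar\mu$. Trimness has not been used so far.

Now let $M$ be an adherent translate of a member of a chain. By Lemma 4, $(S)$ stays weakly consistent when we adjoin finitely many affine inequalities defining $M$. By the same lemma, the program of minimizing $\operatorname{dist}(\cdot,M)^2$ subject to $(S)$ has Helly value $0$. Either (c) or (d) therefore provides a solution of $(S)$ in $M$, so $M$ is tame. This proves (a).

**4. Arbitrary right-hand sides.** In this section all the $f_k$ are finite convex functions on $R^n$. Each $f_k^V$ is then finite and convex, or identically $-\infty$. For $c>\inf f_k$ we have

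$$\operatorname{cl}\big(\{f_k\le c\}+V\big)=\{f_k^V\le c\},$$

since $\{f_k\le c\}+V$ lies between $\{f_k^V<c\}$ and its closure $\{f_k^V\le c\}$. Hence $A(V)$ consists of the directions along which all $f_k^V$ are non-increasing. In particular, the chains and $W$ do not depend on the $b_k$. A flat $M$ is adherent exactly when

$$\inf\nolimits_M f_k\le b_k\quad\text{for all } k. \tag{4.1}$$

*If* (4.1) *holds for a translate $M$ of a member of a chain, then $(S)$ is weakly consistent.* This follows from Lemma 3, applied to finitely many of the functions $f_k-b_k-\epsilon$.

THEOREM 3. *For finite convex functions $f_k$ on $R^n$ the following are equivalent.*

(a) *For all real $b_k$, every weakly consistent system made up of $(S)$ and finitely many affine inequalities has a solution.*

(b) *On each translate $M$ of a member of a chain, only finitely many $f_k$ are unbounded below, and all the others attain their infima over $M$ within one bounded subset of $M$.*

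*Proof.* Under (b), every such $M$ satisfying (4.1) is tame: add to the bounded set one point for each function unbounded below on $M$. Theorem 2 gives (a).

Assume (a), and fix $M$. Put $b_k=\inf_Mf_k$ when this is finite. If infinitely many infima are $-\infty$, select distinct indices $k_1,k_2,\dots$ among these, and choose

$$b_{k_m}<\min\{f_{k_m}(x)\mid \|x\|\le m\}.$$

Set any remaining $b_k$ equal to $0$. Then (4.1) holds, so $(S)$ is weakly consistent, and it is trim. By Theorem 2, $M$ is tame. This rules out the sequence $k_m$ and gives the bounded set required in (b).

When $M$ is a line, (b) asks that all but finitely many functions be constant on a common half-line, the rest tending to $-\infty$. Rockafellar observed, after Corollary 2′ of [13], that eventual constancy along rays does not suffice. Theorem 3 identifies what is missing, namely the same requirement on the flats of higher dimension.

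For instance, let $\varphi_k\ge0$ be finite convex functions on $R^{n-1}$ with no common non-zero direction of recession. The functions

$$f_k(\xi,y)=\max\{\varphi_k(y),\ \|y\|^2-\xi\}$$

satisfy (b). Here $W$ is the $\xi$-axis, and $\xi=\|y\|^2$ minimizes every $f_k$ on the line through $(0,y)$. Yet none of them is affine or constant along $W$.

For polynomials there is an explicit answer even when no affine constraints are adjoined.

THEOREM 4. *Let $K$ be a metric space, and let the $f_k$ be finite convex functions on $R^n$ with $f_k(x)$ continuous in $k$ for each $x$. Let $K_0$ be the set of $k$ for which $f_k$ is not constant along $W$. Assume that $f_k^W\equiv-\infty$ for $k\in K_0$, as is automatic for polynomials. Then weak consistency of $(S)$ implies solvability, for every continuous function $k\mapsto b_k$, if and only if $K_0$ is compact.*

(With the discrete metric, all right-hand sides are admitted, and the condition is that $K_0$ be finite.)

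*Proof.* The remark on polynomials is Example 1. Put $K_1=K\setminus K_0$; this set is closed.

Suppose $K_0$ is compact and $(S)$ is weakly consistent. By Lemma 1, (4.1) holds for some translate $M$ of $W$. The inequalities with $k\in K_1$ then hold throughout $M$. Lemma 3, applied to $f_k-b_k$ for $k\in K_0$, gives a point of $M$ satisfying the rest.

Suppose $K_0$ is not compact. Take distinct $k_m\in K_0$ with no cluster point in $K_0$. After passing to a subsequence, either they have no cluster point in $K$, or they converge to some $k_*\in K_1$. The set

$$Y=\{y\in W^\perp\mid f_k(y)\le f_k(0)\text{ for all }k\in K_1\}$$

contains $0$. It is compact, because its recession cone is $W^\perp\cap A(W)=\{0\}$. In the first case let $y_*=0$. In the second let $y_*$ minimize $f_{k_*}$ on $Y$.

Choose radii $\rho_m\to\infty$, and put

$$B_m=\{y+w\mid y\in Y,\ w\in W,\ \|w\|\le\rho_m\}.$$

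In the second case $f_{k_m}\to f_{k_*}$ uniformly on bounded sets, as is true of any pointwise convergent sequence of finite convex functions with finite limit [14; Theorem 10.8]. We may then let $\rho_m$ grow so slowly that $\max_{B_m}|f_{k_m}-f_{k_*}|\to0$. Define

$$b_k=f_k(y_*)\quad(k\in K_1),\qquad b_{k_m}=\min\nolimits_{B_m}f_{k_m}-1/m.$$

In the second case $b_{k_m}\to\min_Yf_{k_*}=b_{k_*}$. So in both cases $b$ is continuous on the closed set $K_1\cup\{k_1,k_2,\dots\}$. Extend it continuously to $K$ by Tietze's theorem.

Now (4.1) holds for $M=y_*+W$, so $(S)$ is weakly consistent. A solution $x$ would satisfy $f_k(x)\le f_k(y_*)\le f_k(0)$ for $k\in K_1$, and would therefore lie in $Y+W$. It would belong to $B_m$ for large $m$, contradicting $f_{k_m}(x)\le b_{k_m}$.

**5. Integer variables.** We return to the functions of §2. Let $G=Z^p\times R^{n-p}$, and call a subspace *rational* if it is spanned by points of $G$. We use the following theorem ([10], [2; Theorem 1.1]): finitely many convex sets in $R^{a+c}$ have a common point in $Z^a\times R^c$ if any $2^a(c+1)$ or fewer of them do.

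THEOREM 5. *Let $(S)$ be regular along a complete chain of rational subspaces. Let $e$ be the dimension of the projection of $W$ on the first $p$ coordinates, and put*

$$h=2^{p-e}(n-d-p+e+1).$$

*If any $h$ or fewer relaxed sets have a common point in $G$, then $(S)$ has a solution in $G$.*

*Proof.* The projection of $W$ is spanned by integer vectors. After a unimodular change of the first $p$ coordinates, it is given by $\xi_1=\dots=\xi_{p-e}=0$. Then $G+W$ consists of the points whose first $p-e$ coordinates are integers. Choose the map $\pi$ of Lemma 1 with these coordinates as its first components, so that

$$\pi(G)=Z^{p-e}\times R^{n-d-p+e}.$$

By the quoted theorem, the closed sets $\pi(C_W)\cap\pi(G)$ have the finite intersection property. As in Lemma 1, some finite intersection is compact. Hence there is an adherent translate $M_s$ of $W$ containing a point of $G$.

Now descend as in the proof of Theorem 1. Suppose $M_r$ contains $x_r\in G$. Since $V_r$ has a basis in $G$, the points obtained by adding integer combinations of that basis to $x_r$ meet every sufficiently large ball of $M_r$. By Lemma 2, the point $x$ satisfying (3.1) can therefore be chosen in $G$. Thus every $M_r$ meets $G$, and $M_0$ is the desired solution.

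For $p=0$ this is Theorem 1. Tameness is still tested with real points only. By the proof of Corollary 3, Theorem 5 applies to the systems of [13] whenever $A-A$ is rational. The rationality assumption cannot be omitted: the regular system $|\xi_1-\sqrt2\,\xi_2-\tfrac12|\le0$ has integer points in all its relaxed sets, but has no integer solution.

## References

1. R. A. Abrams, *Projections of convex programs with unattained infima,* SIAM Journal on Control, vol. 13(1975), pp. 706–718.
2. G. Averkov and R. Weismantel, *Transversal numbers over subsets of linear spaces,* Advances in Geometry, vol. 12(2012), pp. 19–28.
3. B. Bank and R. Mandel, *Parametric Integer Optimization,* Berlin, 1988.
4. A. Basu, K. Martin and C. T. Ryan, *Projection: a unified approach to semi-infinite linear programs and duality in convex programming,* Mathematics of Operations Research, vol. 40(2015), pp. 146–170.
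5. E. G. Belousov and D. Klatte, *A Frank–Wolfe type theorem for convex polynomial programs,* Computational Optimization and Applications, vol. 22(2002), pp. 37–48.
6. D. P. Bertsekas and P. Tseng, *Set intersection theorems and existence of optimal solutions,* Mathematical Programming, vol. 110(2007), pp. 287–314.
7. J. M. Borwein, *Direct theorems in semi-infinite convex programming,* Mathematical Programming, vol. 21(1981), pp. 301–318.
8. N. Dinh, M. A. Goberna, M. A. López and M. Volle, *Relaxed Lagrangian duality in convex infinite optimization: reverse strong duality and optimality,* arXiv:2106.09299.
9. M. Dudík, R. E. Schapire and M. Telgarsky, *Astral Space: Convex Analysis at Infinity,* arXiv:2205.03260.
10. A. J. Hoffman, *Binding constraints and Helly numbers,* Annals of the New York Academy of Sciences, vol. 319(1979), pp. 284–288.
11. V. Klee, *Asymptotes and projections of convex sets,* Mathematica Scandinavica, vol. 8(1960), pp. 356–362.
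12. J. E. Martínez-Legaz, D. Noll and W. Sosa, *Non-polyhedral extensions of the Frank-and-Wolfe theorem,* arXiv:1805.03451.
13. R. T. Rockafellar, *Helly's theorem and minima of convex functions,* Duke Mathematical Journal, vol. 32(1965), pp. 381–397.
14. R. T. Rockafellar, *Convex Analysis,* Princeton, 1970.
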